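# Timing a repeated sequence of tasks against a periodic calendar

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of tasks is repeated on one machine under a periodic calendar. Completion costs are arbitrary piecewise linear functions. Durations are piecewise constant, as they are when tasks are interrupted by breaks, and a later completion never requires an earlier start. All times are integers written in binary, so an optimal cycle may contain exponentially many tasks. We show that an optimal cyclic schedule can nevertheless be computed, in compact form, in polynomial time in two cases: idle costs are linear and the production rate is prescribed, or idle costs are concave and the rate is free. The neighbouring problems are hard, even for a single repeated task. Concave idle costs with a prescribed rate are NP-hard, and so is a finite run with linear idle costs. An upper bound on the idle times makes all three problems #P-hard.

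**Subject:** Production/Scheduling; Single machine; Cyclic scheduling; High multiplicity. Mathematics; Piecewise linear; interval exchanges.

## 1 Introduction

Many production lines process the same sequence of tasks again and again. Their environment repeats as well: nights, shift changes and expensive hours come back every day or every week. The length of the sequence is usually unrelated to the period of the calendar, so each repetition meets the calendar at a different point and needs its own timing.

Sourd [18] showed how to time a given sequence with nonconvex piecewise linear completion costs, breaks and idle costs. Similar dynamic programs are used in vehicle routing [10, 20]. Their advantage over the time-indexed approach [14] is that the running time depends on the number of segments of the cost functions and not on the horizon. This advantage disappears when breaks recur, because every day adds segments and every repetition adds tasks. We ask whether it can be recovered. Can a repeated sequence be timed in time polynomial in the description of *one* sequence and *one* period?

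To our knowledge, the available exact methods are pseudo-polynomial. One can unroll the repetitions, or one can solve a flow or minimum mean cycle problem [11] on a graph with a vertex for each task and each time point of the period. Large multiplicities have been studied for earliness-tardiness costs [5], and jobs of equal length have been studied under time-of-use tariffs [16]. Neither line of work treats a calendar given only by its period. With one task of constant duration, the problem is a Frenkel–Kontorova model of hard rods in a periodic potential. Aubry–Mather theory [2, 13] describes the ground states of such models, but does not provide a polynomial algorithm.

We consider three forms of repetition and three classes of idle costs, all defined in Section 2, and decide for each of the nine cases whether it is polynomial or hard.

| Idle costs | Cyclic, free rate | Cyclic, fixed rate | Finite run |
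|---|---|---|---|
| linear | polynomial | polynomial | NP-hard |
| concave | polynomial | NP-hard | NP-hard |
| linear, bounded idle time | #P-hard | #P-hard | #P-hard |

The first and last rows are both tractable for an explicitly listed sequence [18]. Repetition separates them. In the first row, timing an endless production is easy while timing a finite one is hard.

The algorithm rests on two new results. The first is that a polynomial set of time points, computable in advance, meets every idle period of some optimal schedule. The second is that the best place to stop along an exponentially long run of adjacent tasks can be found in polynomial time. Such runs are orbits of interval exchanges. It is known how to follow these orbits quickly [1, 7, 8], but here we have to optimize along them.

Section 2 defines the problems. Section 3 gives the algorithm, and Section 4 proves the hardness results.

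## 2 Problem description

### 2.1 Problem definition

Times are integers, costs are rational and all numbers are written in binary. The calendar has period $P$, which we call a *day*. A *lot* is a sequence $T_1,\dots,T_n$. For every $i\in\mathbb Z$, the task $T_{i+n}$ is a copy of $T_i$.

As in [18], if $T_k$ completes at time $t$, it starts at $S_k(t)$ and costs $f_k(t)$. We assume
$$f_k(t+P)=f_k(t),\qquad S_k(t+P)=S_k(t)+P.$$
For each $k$, the input lists one or more disjoint intervals of $\{0,\dots,P-1\}$. These intervals and their translates by whole days are the *segments* of $T_k$. On each segment, $f_k$ is affine and the duration $t-S_k(t)$ is a positive constant. Completion outside the segments is forbidden. The function $S_k$ is nondecreasing on the allowed times. The total number of listed intervals is $N$.

A schedule gives each task an allowed completion time $C_i$ such that
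$$x_i=S_{i+1}(C_{i+1})-C_i\ge 0 .$$
The idle time $x_i$ costs $w_i(x_i)$. We call the idle costs

- *linear* if $w_k(x)=\omega_kx$ with $\omega_k\ge0$;
- *concave* if $w_k(x)=\min_l(\kappa_{kl}+\omega_{kl}x)$ for a given list of nonnegative pairs $(\kappa_{kl},\omega_{kl})$, and $w_k(0)=0$;
- *bounded* if $w_k$ is linear on a given interval $[0,u_k]$ and infinite beyond it.

An *$(R,D)$-schedule* is a schedule $(C_i)_{i\in\mathbb Z}$ with $C_{i+nR}=C_i+DP$. It produces $R$ lots every $D$ days, and its cost is
$$\sum_{i=1}^{nR}\bigl(f_i(C_i)+w_i(x_i)\bigr).\tag{1}$$
We study three problems.

- **Fixed rate.** Given $R,D\ge1$, minimize (1).
- **Free rate.** Minimize the cost per lot, that is (1) divided by $R$, over all $R$, $D$ and all $(R,D)$-schedules.
- **Finite run.** Given $m$, time $T_1,\dots,T_{mn}$ so as to minimize their completion costs plus the costs of the idle times between them.

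The answer cannot be a list of times. For example, take one task whose duration is coprime to $P$, with $f=0$ and $w(x)=x$. Every optimal cycle then contains at least $P$ lots. Following the practice for high-multiplicity problems [4], *computing a schedule* means computing its cost, together with a description from which any $C_i$ can be obtained in time polynomial in the sizes of the input and of $i$.

### 2.2 Scope of the model

The time windows and breaks of [18] fit this model, and so does a stepwise tariff integrated over the execution of a task. Allowing real completion times inside the segments changes nothing. Once each task is assigned to a segment, we are minimizing a concave function under difference constraints with integer bounds, and some optimum is integral.

Some restriction on the durations is needed for the free-rate problem to have a solution. Consider the following map, of a kind studied in [3]. Time is real, $n=1$ and $P=2$. A task starting at $s\in[1,3/2]$ ends at $2s$, and a task starting at $s\in[3/2,3]$ ends at $2+2s/3$. Let $f$ be the duration and let $w(x)=x$, so that the cost is the elapsed time. It is then best never to wait. With start times reduced to $[1,3)$, each task adds $\log_32$ to $\log_3s$ modulo 1. The best long-run cost per task is therefore $2\log_32$. Cyclic schedules approach this value but never attain it, since their cost per task is the rational number $2D/R$.

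### 2.3 The time-indexed graph

Let the vertex $(i,t)$ mean that at time $t$ the task $T_i$ is finished and $T_{i+1}$ has not begun. The vertices with first coordinate $i$ form *row* $i$. There is an *idle arc* from $(i,t)$ to $(i,t+1)$. For each allowed $t$, there is a *task arc* from $(i-1,S_i(t))$ to $(i,t)$.

Reducing $i$ modulo $n$ and $t$ modulo $P$ gives a graph $G$ with $nP$ vertices, in which each arc keeps its duration. Cyclic schedules correspond to the closed walks of $G$ that contain a task arc. The algorithm never constructs $G$.

A task arc, or a task in a schedule, is *singular* if its completion time is an endpoint of its segment, and *regular* otherwise. There are at most $2N$ singular arcs in $G$. We reserve the words *tail* and *head* for the initial and final vertices of singular arcs.

At most one task arc enters any vertex. A regular arc ending at time $t$ satisfies $S_i(t-1)<S_i(t)<S_i(t+1)$, so by monotonicity it is the only task arc leaving its initial vertex. Hence the regular arcs define an injective partial map $\varphi$ on the vertices of $G$. No head is in the image of $\varphi$, and no tail is in its domain.

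The *ray* of a head $h$ is the sequence $h,\varphi(h),\varphi^2(h),\dots$, continued as long as it is defined. The ray of a tail is defined in the same way with $\varphi^{-1}$. By injectivity, a ray never repeats a vertex.

## 3 Solving the cyclic problems

Throughout this section the idle costs are concave, which includes the linear case.

### 3.1 Hubs

Give the vertices of each ray a *height*. It is zero at the first vertex, and along each regular arc $v\to\varphi(v)$ it increases by the slope of the corresponding segment.

**Definition 1.** *For each ray, each $j\ge0$ such that the ray has at least $2^j$ vertices, and each row of $G$, consider those of the first $2^j$ vertices of the ray that lie in this row. If there are any, choose a highest one. The chosen vertices are the* hubs.

There are at most $4nN(1+\log_2 nP)$ hubs.

A *block* of a schedule is a maximal run of tasks with no idle time between them. When $x_i>0$, the *idle period* after $T_i$ is the set of vertices $(i,t)$ with $C_i\le t\le C_i+x_i$.

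**Lemma 1.** *If an $(R,D)$-schedule exists, then there is an optimal one in which every block contains a singular task and every idle period contains a hub.*

*Proof.* Up to translation by whole days there are finitely many $(R,D)$-schedules. Among the optimal ones, choose one with the fewest idle periods per cycle and, subject to this, with the most singular tasks. Every modification below is made in all cycles at once.

Suppose that some block has only regular tasks, and shift it by $s$. The integers $s$ for which its tasks stay in their segments and all idle times stay nonnegative form a bounded interval containing $-1$, $0$ and $1$. On this interval the cost is concave and minimal at $0$, so it is constant. At an end of the interval, an idle period has vanished or a task has become singular. This contradicts our choice.

Now consider an idle period $I_i$ of length $x$ after $T_i$. Let $T_a$ be the last singular task before it and $T_b$ the first singular task after it. By the previous paragraph, there is no other idle period between $T_a$ and $T_b$.

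We first carry $I_i$ forward. Suppose that $i\le r<b$ and that $I_r$ is an interval of length $x$ in row $r$ whose right end is the start of $T_{r+1}$. If $I_r$ contains no tail, then $T_{r+1}$ is regular, so $r+1<b$. The start times of its segment form an interval whose two ends are tails, and $I_r$ lies strictly between them. Thus $\varphi$ translates $I_r$ to an interval $I_{r+1}$, whose right end is the start of $T_{r+2}$. The process stops at an index $i^+<b$ such that $I_{i^+}$ contains a tail.

We carry $I_i$ backward in the same way, using $\varphi^{-1}$ and the fact that the left end of $I_r$ is $C_r$. This stops at an index $i^-\ge a$ such that $I_{i^-}$ contains a head.

For $i^-\le\rho\le i^+$, define a schedule $C^\rho$ as follows. The task $T_r$ completes at the left end of $I_r$ if $i^-<r\le\rho$, and at the right end if $\rho<r\le i^+$. The other tasks do not move. This schedule is feasible, it has the idle period $I_\rho$ in place of $I_i$, and $C^i=C$. Let $\Lambda_\rho$ be the sum of the slopes of the segments used by the tasks $T_r$ with $i^-<r\le\rho$. If $\rho\equiv i\pmod n$, the idle cost is unchanged, and
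$$\operatorname{cost}(C^\rho)-\operatorname{cost}(C)=-x(\Lambda_\rho-\Lambda_i).\tag{2}$$

The ray of the head in $I_{i^-}$ and the ray of the tail in $I_{i^+}$ both pass through all the intervals $I_\rho$. On each of them, the height in $I_\rho$ is $\Lambda_\rho$ plus a constant. Choose $j$ with $2^j\le i^+-i^-+1<2^{j+1}$. As in the usual table for range maxima, the first $2^j$ and the last $2^j$ indices together cover $[i^-,i^+]$. One of these two ranges contains $i$. The hub chosen for the corresponding ray, this $j$ and the row $i\bmod n$ lies in some $I_\rho$ with $\rho\equiv i$ and $\Lambda_\rho\ge\Lambda_i$. By (2), $C^\rho$ is optimal.

Only tasks strictly between $T_a$ and $T_b$ have moved, so the idle periods can be treated independently. Each block keeps its singular tasks. □

We now define a network with polynomially many nodes. It has a node for each head, a node for each tail, and a node $(z,l)$ for each hub $z$ and each affine function $\kappa_{kl}+\omega_{kl}x$ of its row $k$. These nodes are distinct even when they represent the same vertex. The arcs of the network, called *links*, are the following walks of $G$:

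- (a) a singular arc, from its tail to its head;
- (b) the whole ray of a head, if it ends at a tail;
- (c) from a head to $(z,l)$: zero or more regular arcs, followed by fewer than $P$ idle arcs;
- (d) from $(z,l)$ to a tail: fewer than $P$ idle arcs, followed by zero or more regular arcs;
- (e) a loop of $P$ idle arcs at $(z,l)$.

A link $e$ has a number of tasks $\ell_e$, a duration $\tau_e$ and a cost $c_e$. The cost is the sum of its completion costs, plus $\omega_{kl}$ for each idle arc, plus $\kappa_{kl}$ for a link of type (c).

**Corollary 2.** *The minimum cost of an $(R,D)$-schedule equals the minimum cost of a closed walk of the network with $nR$ tasks and duration $DP$.*

*Proof.* In such a closed walk, each idle period is charged by one of the affine functions defining $w_k$. The walk therefore gives a schedule of no greater cost.

Conversely, take the schedule of Lemma 1. Between two consecutive singular tasks, it follows either a link (b), or a link (c), some loops and a link (d). Choosing the cheapest $l$ for each idle period gives a closed walk of the same cost. □

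There may be exponentially many links of types (c) and (d). The next subsection shows how to search among them.

### 3.2 Orbits of interval maps

An *interval map* is an injective partial map on $\{0,\dots,M-1\}$ whose domain is given as $K$ disjoint intervals, called *pieces*, on each of which the map is a translation. If we give the vertex $(k,t)$ of $G$ the number $kP+t$, then $\varphi$ and $\varphi^{-1}$ are interval maps with at most $2N$ pieces.

Fix an interval map and a point $v_0$ outside its image. Its orbit $v_0,\dots,v_L$ ends at a point $v_L$ outside the domain. The *itinerary* is the word listing the pieces that contain $v_0,\dots,v_{L-1}$. A *grammar* for a word is a list of words ending with it, in which each entry is a letter or is specified as the concatenation of two earlier entries.

The next lemma is known in several forms [1, 7, 8, 22], and we include a proof for completeness. It uses Rauzy induction [17] with Zorich's acceleration [21], and the counting argument follows Erickson and Nayyeri [8].

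**Lemma 3.** *A grammar for the itinerary can be computed in time polynomial in $K$ and $\log M$.*

*Proof.* Map the complement of the domain increasingly onto the complement of the image. This gives a permutation with $O(K)$ additional pieces, which receive a dummy letter. Renumber the points cyclically so that $v_0=0$, which splits at most two pieces. It suffices to find a grammar for the word read around the cycle of $0$. The itinerary is its longest prefix with no dummy letter, and one descent in the grammar expresses this prefix as a concatenation of entries.

We maintain the first-return map of the permutation to a shrinking initial interval. Each piece $U$ carries the word $W_U$ read before the return. Let $U$ be the piece that contains the largest remaining point, and let $V$ be the piece whose image contains that point.

If $U=V$, the map is the identity on $U$. We stop if $U$ is the only piece, and otherwise we discard it.

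If $U\ne V$, remove the largest $d=\min(|U|,|V|)$ points of the interval. The pieces $U$ and $V$ each lose their last $d$ points, and those of $V$ become a new piece with word $W_VW_U$. If $|U|=|V|$, the number of pieces drops. Otherwise the longer piece is the *winner* and the shorter is the *loser*. The new piece takes the name of the loser, so that only the winner changes length.

A *phase* is a maximal run of steps with the same winner. If $U$ wins, the pieces whose images lie above that of $U$ lose in turn, and the image of each reappears just above that of $U$. After one round they are back in their original order. Each has $W_U$ appended to its word, and $|U|$ has decreased by their total length $T$. We perform $\lfloor(|U|-1)/T\rfloor$ rounds at once, forming the required power of $W_U$ by squaring. The phase then ends within one more round. The case where $V$ wins is symmetric. Thus each phase takes polynomial time.

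Consider $k$ consecutive phases during which the number of pieces does not drop. Let $a_j$ and $b_j$ be the lengths of the winner of phase $j$ before and after that phase. For $j>1$, the first loser of phase $j$ is the winner of phase $j-1$. Hence
$$a_j\ge b_j+b_{j-1}\ge2\sqrt{b_jb_{j-1}}.$$
Over these phases, the product of the lengths of all pieces is divided by
$$\prod_j a_j/b_j\ \ge\ 2^{k-1}\sqrt{b_1/b_k}\ \ge\ 2^{k-1}/\sqrt M .$$
This product always lies between $1$ and $M^{O(K)}$, so $k=O(K\log M)$. Finally, the number of pieces drops only $O(K)$ times. □

Let $g$ be a rational function that is affine on each piece, and write $A_r=\sum_{s<r}g(v_s)$.

**Corollary 4.** *The length $L$ can be computed in polynomial time. Given $r\le L$ and an interval $X$, so can:*

1. *the values $v_r$ and $A_r$, and the number of $s\le r$ with $v_s\in X$;*
2. *an index $s\le r$ that maximizes $A_s$ subject to $v_s\in X$, provided that $g$ is constant on each piece;*
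3. *the smallest and largest orbit points in $X$, with their indices.*

*Proof.* Cut the pieces at the ends of $X$ and apply Lemma 3. For each entry of the grammar, store its length, its total translation, the number of its letters contained in $X$, and the sum of $g$ along it as an affine function of the starting point. For item 2, store also its best position among those whose letter is contained in $X$, with the corresponding partial sum.

The data of a concatenation follow from those of its two factors, and every prefix is a concatenation of polynomially many entries. The point $v_L$ is examined separately. Item 3 is item 2 with $g$ equal to plus or minus the translation. □

Item 2 computes the hubs. Its proof does not extend to affine $g$, because the best position within a word then depends on the starting point. We avoid this difficulty by reading the orbit in increasing order of its points.

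**Lemma 5.** *Let $g$ be affine on each piece, let $X$ be an interval and let $\theta$ be rational. An index $r$ minimizing $A_r+\theta v_r$ subject to $v_r\in X$ can be found in polynomial time, if one exists.*

*Proof.* Scale $g$ and $\theta$ so that all coefficients are integers. Let $g'$ denote the slope of $g$ on each piece, and put
$$B_r=A_r+\theta v_r,\qquad \Lambda_r=\theta+\sum_{s<r}g'(v_s).$$
Let $\sigma(r)$ be the index of the smallest orbit point larger than $v_r$. Where $\sigma(r)$ is defined, put
$$\gamma(r)=v_{\sigma(r)}-v_r>0,\qquad \alpha(r)=\Lambda_{\sigma(r)}-\Lambda_r,\qquad \beta(r)=B_{\sigma(r)}-B_r-\gamma(r)\Lambda_r .$$

We first show, by the argument of the three-gap theorem, that $\sigma$ is an interval map. Call $r$ *exceptional* if $r=L$ or if $v_r$ is the largest orbit point in its piece. There are at most $K+1$ exceptional indices.

Suppose that $r$ is not exceptional. Then $v_r$ and $v_{\sigma(r)}$ lie in the same piece. An orbit point strictly between their images would lie in the image of that piece. It would therefore differ from $v_0$, and its preimage would be an orbit point strictly between $v_r$ and $v_{\sigma(r)}$. This is impossible, so
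$$\sigma(r+1)=\sigma(r)+1,\qquad\gamma(r+1)=\gamma(r).$$
If $g$ has slope $a$ on that piece, we also have
$$\alpha(r+1)=\alpha(r)+a-a,\qquad\beta(r+1)=\beta(r)+a\gamma(r)-\gamma(r)a .$$
Cutting $\{0,\dots,L\}$ after each exceptional index thus presents $\sigma$ as an interval map, with $\alpha$, $\beta$ and $\gamma$ constant on each piece. Corollary 4 computes all these data.

Let $r^-$ and $r^+$ be the indices of the smallest and largest orbit points in $X$. Delete $r^+$ and the preimage of $r^-$ from the domain of $\sigma$. The $\sigma$-orbit of $r^-$ now lists exactly the indices with $v_r\in X$. Apply Lemma 3 a second time, to this orbit.

Reading a word $W$ transforms the pair $(\Lambda,B)$ into $(\Lambda+\alpha_W,\ B+\beta_W+\gamma_W\Lambda)$. Here $\alpha$ and $\gamma$ are additive under concatenation, and $\beta_{YZ}=\beta_Y+\beta_Z+\gamma_Z\alpha_Y$. Define
$$h_W(s)=\min\{\beta_Y+\gamma_Ys:\ Y\text{ is a prefix of }W\},$$
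where the empty prefix and $W$ itself are included. The required minimum is $B_{r^-}+h_W(\Lambda_{r^-})$, with $W$ the whole itinerary. For an entry $W=YZ$ of the grammar,
$$h_W(s)=\min\bigl\{\,h_Y(s),\ \ \beta_Y+\gamma_Ys+h_Z(s+\alpha_Y)\,\bigr\}.\tag{3}$$

Every letter has $\gamma>0$. So the first term of (3) has slopes at most $\gamma_Y$, the second has slopes at least $\gamma_Y$, and the second minus the first is nondecreasing in $s$.

The number $b=M\max|\beta|+M^2\max\gamma\,\max|\alpha|$ bounds $|\beta_Y|$ for all words $Y$ of length at most $M$. For $s>2b$ the empty prefix is optimal, and for $s<-2b$ the whole word is optimal. Hence there is an integer threshold $s_W\in[-2b-1,2b+1]$ such that the first term attains (3) for integers $s\ge s_W$ and the second attains it for integers $s<s_W$.

We compute the thresholds in the order of the grammar. They play the role of the bridges in the convex hull structure of Overmars and van Leeuwen [15]. Once the thresholds of the earlier entries are known, $h_Y$ and $h_Z$ can each be evaluated by a single descent, without branching. A binary search then finds $s_W$ in polynomial time.

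A last descent gives an optimal prefix of the itinerary. Corollary 4, applied to $\sigma$, converts its length into the index $r$. □

### 3.3 The free-rate problem

Consider the linear program
$$\min\Bigl\{\sum_ec_ey_e\ :\ y\ge0\text{ is a circulation in the network},\ \sum_e\ell_ey_e=nR,\ \sum_e\tau_ey_e=DP\Bigr\}.\tag{4}$$
It is bounded below, since $c_e$ is at least $\ell_e$ times the least completion cost.

**Lemma 6.** *With or without its last constraint, (4) can be solved in polynomial time. If it is feasible, we obtain an optimal solution supported on polynomially many links.*

*Proof.* We use the following consequence of the ellipsoid method [9, Theorem 6.4.9 and Lemma 6.5.15]. Suppose that a linear program has polynomially many constraints, that its columns have polynomial encoding length, and that its dual constraints can be separated in polynomial time. Then one can find in polynomial time a basic optimal solution, or establish that there is no optimal solution.

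The dual of (4) has a variable $\pi_v$ for each node and two further variables $\lambda,\mu$. We set $\mu=0$ if the last constraint is absent. For each link $e$ from $v$ to $v'$, the dual requires
$$\pi_{v'}-\pi_v\le c_e-\lambda\ell_e-\mu\tau_e .\tag{5}$$
There are polynomially many links of types (a), (b) and (e), and Corollary 4 evaluates them.

For type (c), fix the head and the node $(z,l)$, where $z=(k,t_z)$. Let $g(v)$ be the cost of the regular arc leaving $v$, minus $\lambda$, minus $\mu$ times its duration. If the link leaves the ray at $v_r=(k,t)$, the right side of (5) is
$$A_r+\kappa_{kl}+(\omega_{kl}-\mu)\bigl((t_z-t)\bmod P\bigr).$$
On each of the two parts $t\le t_z$ and $t>t_z$ of row $k$, this has the form $A_r+\theta v_r$ plus a constant. Two applications of Lemma 5 find its minimum. Type (d) is treated in the same way with $\varphi^{-1}$. □

**Theorem 7.** *In the model of §2.1 with concave idle costs, the free-rate problem has an optimal schedule, and one can be computed in polynomial time.*

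*Proof.* Solve (4) with $R=1$ and without the last constraint. By Corollary 2, every cyclic schedule gives a closed walk of no greater cost, and dividing this walk by its number of lots gives a feasible solution. So the program is feasible, and its value $c^\star$ is a lower bound on the cost per lot.

Decompose the optimal circulation into polynomially many simple cycles of the network. The cycles without tasks are loops and have nonnegative cost. Hence some other cycle costs at most $c^\star$ per lot, and it defines an optimal schedule. This cycle has polynomially many links, and Corollary 4 locates any task within its link. □

### 3.4 The fixed-rate problem

When the rate is fixed, a solution of (4) may combine cycles of different rates. We turn it into a single schedule by taking quantiles. The functions $C_i(\theta)$ below correspond to the hull functions of Aubry–Mather theory [2, 13].

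**Theorem 8.** *In the model of §2.1 with linear idle costs, one can decide whether an $(R,D)$-schedule exists and compute an optimal one in polynomial time. In particular, the time is polynomial in $\log P$, $\log R$ and $\log D$.*

*Proof.* By Corollary 2, (4) is a relaxation of the problem. If it is infeasible, there is no schedule. Otherwise, add up the links of an optimal solution to obtain a circulation in $G$, and extend it periodically to all vertices $(i,t)$.

Let $y_i(t)$ be the flow on the task arc entering $(i,t)$, or $0$ if there is no such arc. Let $z_i(t)$ be the flow on the idle arc leaving $(i,t)$. By conservation, the sum of $y_i$ over one day does not depend on $i$, so it equals $R$.

We define cumulative functions $F_i$, for $i\ge0$, with $F_i(t)-F_i(t-1)=y_i(t)$. Their additive constants are chosen as follows. Set $F_0(0)=0$. Let $e_i(t)$ be the last allowed completion time of $T_{i+1}$ whose start time is at most $t$. We require
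$$F_{i+1}(e_i(t))=F_i(t)-z_i(t)\quad\text{for all }t.\tag{6}$$
This is possible because, from $t-1$ to $t$, both sides increase by the flow on the task arcs leaving $(i,t)$. On the left this follows from the monotonicity of $S_{i+1}$, and on the right from conservation. By periodicity, there is a constant $D'$ with $F_{i+n}=F_i-D'$ for all $i\ge0$. We use this identity to define $F_i$ for $i<0$.

For real $\theta$, let
$$C_i(\theta)=\min\{t:F_i(t)\ge\theta\}.$$
This is an allowed completion time. By (6), $T_{i+1}$ starts at or before $t$ exactly when $\theta\le F_i(t)-z_i(t)$. This implies $C_i(\theta)\le t$, so $C(\theta)$ is a schedule.

This schedule uses the task arc entering $(i,t)$ for an interval of values of $\theta$ of length $y_i(t)$. It uses the idle arc leaving $(i,t)$ for an interval of length $z_i(t)$. Moreover, $C_i(\theta+R)=C_i(\theta)+P$. Therefore, if we follow any fixed lot while $\theta$ ranges over $(0,R]$, each arc of $G$ is used with total measure equal to its flow.

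Applying this to the durations gives
$$DP=\int_0^R\bigl(C_n(\theta)-C_0(\theta)\bigr)\,d\theta=\int_0^R\bigl(C_0(\theta+D')-C_0(\theta)\bigr)\,d\theta=D'P .$$
Thus $D'=D$, and $C_{i+nR}(\theta)=C_i(\theta+RD)=C_i(\theta)+DP$. Every $C(\theta)$ is an $(R,D)$-schedule.

Since the idle costs are linear, the same observation applies to the costs. It shows that the mean cost of $C(\theta)$ over $(0,R]$ is the value of (4). No schedule costs less than this value, and the cost of $C(\theta)$ is a left-continuous step function of $\theta$. Hence every $C(\theta)$ is optimal.

It remains to compute one of them, say $C(0)$. The solution of (4) has polynomially many links. Corollary 4 counts the tasks of a link that complete in a given interval of a row, and the idle part of a link is given explicitly. We can therefore evaluate $z_i(t)$, the constants in (6) for $0\le i<n$, and then any $F_i(t)$. A binary search gives $C_i(0)$. □

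## 4 Hard cases

In this section $n=1$, and we drop the subscripts of $f$ and $w$.

### 4.1 Concave idle costs and a fixed rate

**Theorem 9.** *The fixed-rate problem is NP-hard for one task of unit duration with $w(x)=\min(x,1)$.*

*Proof.* Deciding whether $R$ is a nonnegative integer combination of positive integers $a_1,\dots,a_\nu$ is NP-complete [12]. For each $j$, let the day contain a segment of $a_j$ time points of cost $-1/a_j$, followed by a forbidden point. Take $D=R$.

Every block lies within one segment. Together with the following idle period it has nonnegative cost, and this cost is zero exactly when the block fills the segment. A schedule of cost zero therefore gives the required combination. Conversely, a combination has at most $R$ terms, and we can place one full block per day. □

### 4.2 Finite runs

In a finite run, the cost of the last block can be a concave function of its length. We use it to cancel the convex cost of all the other tasks, so that only an arithmetic remainder is left. The encoding of assignments by residues goes back to Stockmeyer and Meyer [19].

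**Theorem 10.** *The finite-run problem is NP-hard for one task of unit duration with a linear idle cost.*

*Proof.* Take a 3-SAT formula with $c$ clauses and $\nu$ variables. Let $p_1,\dots,p_\nu$ be the first $\nu$ primes and let $T=2p_1\cdots p_\nu$. An integer $v$ encodes the assignment in which variable $l$ is true when $p_l$ divides $\lfloor v/2\rfloor$. Every assignment is encoded by two consecutive integers in $[0,T-1]$.

Let $g_j(v)$ be $1$ if the assignment encoded by $v$ violates clause $j$, and $0$ otherwise. Put $g=\sum_jg_j$. Each $g_j$ has a polynomially bounded period $a_j$ that divides $T$. For each $j$ and each $0\le v<T$, create
$$2+2g_j(v)-g_j(v-1)-g_j(v+1)\ \ge0$$
*slots* of value $v$. The slots of clause $j$ form $2a_j$ arithmetic progressions, and there are $Z=2cT$ slots in all. For real $\theta$, define
$$\psi(\theta)=c\,\theta(\theta+1)+\bigl(g(0)-g(-1)\bigr)\theta,\qquad H(\theta)=\sum_{\text{slots}}\max(0,\theta-v).$$
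Let $Q(k)=\min_\theta(\psi(\theta)-k\theta)$, which is a concave quadratic polynomial in $k$. Write $v(U)$ for the total value of a set $U$ of slots. Exchanging the two minimizations gives
$$\min_U\bigl(v(U)+Q(|U|)\bigr)=\min_\theta\bigl(\psi(\theta)-H(\theta)\bigr).\tag{7}$$

Let $\bar H$ be the linear interpolation of $\psi-g+g(0)$ between the integers. It vanishes at $-1$ and $0$. Its second differences are nonnegative, and at $0\le v<T$ the second difference is the number of slots of value $v$. Hence $\bar H=H$ on $[-1,T]$, and $\bar H\ge H$ elsewhere by convexity. For an integer $v$ and $0\le\xi\le1$,
$$(\psi-\bar H)(v+\xi)=(1-\xi)g(v)+\xi g(v+1)-g(0)-c\,\xi(1-\xi).$$
So (7) is at least $-g(0)-c/4$, with equality if and only if the formula is satisfiable.

We now express (7) as a finite run of $m=Z+2$ tasks. Let $e(z)=Q(Z+1-z)-Q(Z+2-z)$, which is affine in $z$. Let $w(x)=\omega x$, where $\omega>2|e(z)|$ for $1\le z\le Z+1$. The allowed completion times within a day are the following:

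- time $0$, with cost $-\Omega$;
- times $1,\dots,Z$, which carry the values of the slots, with one segment for each progression;
- a last segment, with $f(Z+z)=e(z)-\omega$ for $1\le z\le Z+1$.

Let $E$ bound $|f|$ on $1,\dots,2Z+1$, and set $\Omega=2mE+1$. Choose $P$ so that $\omega(P-2Z-2)>m\Omega$.

The schedule $0,1,\dots,Z+1$ costs less than $-mE$. A schedule that uses two days has positive cost, and a schedule within one day that omits time $0$ costs at least $-mE$. So an optimal schedule stays within one day and uses time $0$.

It also reaches the last segment, and the times it uses there form an initial interval. Otherwise, moving the last task into a gap of that segment would save at least $\omega$ in idle cost and add less than $\omega$ in completion cost.

Such a schedule is determined by the set $U$ of slots that it uses, and every set $U$ can occur. It has $Z+1-|U|$ tasks in the last segment and $Z-|U|$ units of idle time. Its cost is
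$$v(U)+Q(|U|)-Q(Z+1)-\Omega-\omega .$$
The optimal cost therefore determines (7). □

### 4.3 Bounded idle times

If idle times are bounded, the necessary waiting cannot be concentrated at the best positions. It must be spread over many positions, and the optimal cost then reveals the distribution of the heights along a ray.

**Theorem 11.** *For one task of constant duration, with $w=0$ on a given interval $[0,u]$ and $w=\infty$ beyond it, computing the optimal cost is #P-hard under Turing reductions. This holds for the fixed-rate, free-rate and finite-run problems.*

*Proof.* Given positive integers $c_1,\dots,c_\nu$ and $b$, it is #P-hard to count the vectors $\chi\in\{0,1\}^\nu$ with $\sum_jc_j\chi_j\le b$ [6].

*A rotation that samples all vectors.* Let $M=2^{2\nu+5}$, $q_0=1$, $q_1=M$ and $q_{j+1}=Mq_j+q_{j-1}$. Put $q=q_{\nu+1}$, $a=q_\nu$ and $d_j=q_{\nu-j}$. The integers $a$ and $q$ are coprime, and the $q_j$ are the denominators of the convergents of $a/q$. By induction, $q_ja\equiv(-1)^jd_j\pmod q$ for $0\le j\le\nu$.

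For $1\le j\le\nu$, call $i$ a *$j$-visit* if $ia\bmod q$ lies in $I_j=\{0,\dots,d_{j-1}-1\}$. The best approximation property of convergents says that $ra$ is at distance at least $d_{j-1}$ from $q\mathbb Z$ when $0<r<q_j$. So consecutive $j$-visits are at least $q_j$ apart. They are at most $q_j+q_{j-1}$ apart, because for $v\in I_j$ one of $v+(-1)^jd_j$ and $v+(-1)^j(d_j-d_{j-1})$ lies in $I_j$.

Let $m_j=\lfloor q_j/2\rfloor$. Set $\chi_j(i)=1$ if one of $i-m_j+1,\dots,i$ is a $j$-visit, and $\chi_j(i)=0$ otherwise. Put $\varepsilon_j=2\chi_j-1$. We claim that every nonempty $J\subseteq\{1,\dots,\nu\}$ satisfies
$$\Bigl|\sum_{i\bmod q}\ \prod_{l\in J}\varepsilon_l(i)\Bigr|\le 10q/M.\tag{8}$$

To prove this, let $j=\min J$ and cut the cycle of indices at the $j$-visits. This gives at most $q/q_j$ intervals, each of length at most $2q_j$. On each interval, the sum of $\varepsilon_j$ has absolute value at most $q_{j-1}+1\le2q_j/M$. The intervals on which the other factors are constant thus contribute at most $2q/M$. The other factors change sign at most $\sum_{l>j}2q/q_l\le4q/(Mq_j)$ times, so the remaining intervals contribute at most $8q/M$. This proves (8).

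By (8) and Fourier inversion, each vector of $\{0,1\}^\nu$ occurs as $\chi(i)$ for $2^{-\nu}q$ residues $i$, up to an error of $10q/M$. Let $\Lambda_i=\sum_jc_j\chi_j(i)$. The number of residues with $\Lambda_i\le b$, multiplied by $2^\nu/q$, differs from the required count by at most $10\cdot4^\nu/M<1/2$. By binary search, it therefore suffices to compute the $K$-th smallest of $\Lambda_0,\dots,\Lambda_{q-1}$ for any given $K$.

*The instance.* We have $\Lambda_{i-1}-\Lambda_i=s(ia)$, where
$$s(v)=\sum_jc_j\bigl(\mathbf 1_{I_j}(v-m_ja)-\mathbf 1_{I_j}(v)\bigr)$$
with arguments taken modulo $q$. The function $s$ has sum zero and at most $4\nu$ jumps.

Let $B=8q^2$ and $P=qB$. Let $f$ be the continuous $P$-periodic function with $f(0)=0$ that has slope $s(v)$ on $[vB-B/2,\,vB+B/2]$. Forbid the times that lie strictly between $q^2$ and $B-q^2$ modulo $P$. This gives $O(\nu)$ segments. For a given $K\in\{0,\dots,q\}$, let the duration be $aB-K$ and let $u=q$.

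*Cyclic schedules.* In an $(R,D)$-schedule, write $C_i=iaB+\delta_i$. Then $\delta_{i+1}-\delta_i=x_i-K\in[-q,q]$.

For any $j$, there is an index $i$ with $j\le i<j+q$ such that $\rho=(\delta_j+iaB)\bmod P$ is less than $B$. The time $C_i$ is allowed, and modulo $P$ it differs from $\rho$ by $|\delta_i-\delta_j|<q^2$. Hence $\delta_j$ is within $2q^2$ of a multiple of $B$. Since $\delta$ changes by at most $q$ at each step, this multiple is the same for all $j$. After renumbering the tasks and shifting by whole days, we may assume that $|\delta_i|\le2q^2$ for all $i$.

Since $\delta$ is bounded, $Ra=Dq$. So $q$ divides $R$, and $\delta$ has period $R$. Also $f(C_i)=f(iaB)+s(ia)\delta_i$. Summation by parts shows that the cost is
$$\frac Rq\sum_{v=0}^{q-1}f(vB)+\sum_{i=0}^{R-1}\Lambda_i(x_i-K),\qquad\text{where }0\le x_i\le q,\quad\sum_{i=0}^{R-1}x_i=RK.$$
Let $L_K$ be the sum of the $K$ smallest of $\Lambda_0,\dots,\Lambda_{q-1}$. The cost is at least $(R/q)V_K$, where
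$$V_K=\sum_{v=0}^{q-1}f(vB)+qL_K-KL_q .$$

This bound is attained with $(R,D)=(q,a)$. Take $\delta_0=0$, and take $x_i=q$ at the $K$ smallest values of $\Lambda$ and $x_i=0$ elsewhere. Then $|\delta_i|\le q^2$, so no forbidden time is used.

Thus $V_K$ is the optimum for the fixed rate $(q,a)$, and $V_K/q$ is the free-rate optimum. Since $L_q=\sum_jc_jm_jd_{j-1}$ is known, the difference $V_K-V_{K-1}$ gives the $K$-th smallest value of $\Lambda$.

*Finite runs.* Let $E$ bound the absolute values of the finite completion costs. Whenever two completion times of a run agree modulo $P$, we can remove the stretch between them, which is the cycle of a cyclic schedule. In the end at most $P$ tasks remain. So a run of $m$ tasks costs at least $mV_K/q-2PE$. Following the optimal cyclic schedule costs at most $mV_K/q+2PE$. For $m>4qPE$, the optimal cost of the run therefore determines the integer $V_K$. □

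## 5 Conclusion

For a cyclic production with piecewise linear completion costs and piecewise constant durations, the horizon can be removed from the complexity of timing, even though the breaks recur and the optimal cycle may be exponentially long. This holds for linear idle costs at a prescribed rate, and for concave idle costs at a free rate. The other cases of the table in Section 1 are hard already for one task.

The algorithm relies on the ellipsoid method, and we have not tried to optimize its running time. Lemma 5 could serve equally well as the pricing step of a column generation. We leave open whether there is a combinatorial or strongly polynomial algorithm. We also leave open the complexity of a finite run that has a release date and a deadline but no idle cost.
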